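\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tn}{\tilde\nu}
\newcommand{\tx}{\tilde x}

\title{\LARGE\bf Sharp Stiffness Exponents for the Passivity Shortage\\ in Teleoperation with Direct Contact Force Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A remote manipulator that returns its contact force has a passivity shortage, which a wave-based channel can offset by dissipation. We determine how the worst-case shortage grows with the stiffness $k$ of a conservative environment, for Euler--Lagrange robots with bounded workspace and speed. Under a fixed proportional--derivative controller without velocity feedthrough, it stays bounded for linear springs, has order $k^{1/4}$ for convex contact in one direction, and has order $k^{1/2}$ for convex contact in several directions. If snap-through is possible, the last two orders become $k^{1/2}$ and $k$. For non-constant inertia, the upper bounds for springs and for one direction assume a speed limit independent of $k$. The two convex lower bounds extend to every fixed smooth controller whose linearization can move the robot and has a symmetric positive definite apparent inertia. For the two-link arm and unilateral walls simulated by Tran, Miyoshi, and Tho, the exact order is $k^{1/2}$, and a spring model of these walls can underestimate the shortage by an unbounded factor.
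\end{abstract}

\section{INTRODUCTION}

Scattering and wave transformations make a delayed communication channel passive~\cite{anderson,niemeyer}. This is not enough when the measured contact force is sent back, because the remote side need not be passive from its velocity command to that force. Building on an earlier linear scalar design, Tran, Miyoshi, and Tho~\cite{tran} bound the \emph{passivity shortage} $\alpha$ of a nonlinear manipulator by a linear matrix inequality (LMI) and use a channel whose excess of passivity is larger than $\alpha$. With impedance matching, the operator feels this excess as viscous drag. Their LMI is a sufficient condition at one given stiffness. It leaves open how much a better storage function or controller could gain. Moreover, their example is designed for a linear spring and simulated against unilateral walls.

Stiff contact is a familiar obstacle to force reflection. Daniel and McAree~\cite{daniel} derived limits on the force-reflection gain from the inertias of the two robots. Willaert \emph{et al.}~\cite{willaert} obtained passivity conditions for a linear position--force teleoperator facing springs of bounded stiffness, and Jazayeri and Tavakoli~\cite{jazayeri} treated linear two-ports whose terminations have an excess or a shortage of passivity. We know of no earlier result that gives the growth of the shortage with the stiffness for nonlinear contact.

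This paper finds that growth, with matching upper and lower bounds (Table~\ref{tab}). The contributions are the following:
\begin{itemize}
\item For fixed proportional--derivative (PD) gains without velocity feedthrough, the exponent for one convex contact is $1/4$. A second contact direction doubles it, and so does snap-through. The one-direction upper bounds need the speed limit of Assumption~\ref{as:slow} and rest on a new estimate for scalar oscillators (Lemma~\ref{lem:scalar});
\item The lower bounds $k^{1/4}$ and $k^{1/2}$ for convex contact hold for all fixed smooth controllers satisfying two nondegeneracy conditions (Assumption~\ref{as:gen}), including nonlinear and force-sensing ones;
\item For the arm of~\cite{tran} under the same PD law and speed limit, a spring, one wall, and two walls give shortages $O(1)$, $\Theta(k^{1/4})$, and $\Theta(k^{1/2})$, respectively.
\end{itemize}
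We also show that the shortage is exactly the dissipation needed for passivity in the channel of~\cite{tran}, when that dissipation is placed at the remote port.

\emph{Notations:} We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the $\mathcal L_2$ norm on $[0,t]$, and $x_+=\max(x,0)$. Unmarked integrals are over $[0,t]$. Positive constants $c,c_1,\dots$, and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$, do not depend on $k$ or $t$. In upper bounds they are also independent of the input and of the environment within its class. Throughout, $k$ is large.

\section{PROBLEM DESCRIPTION}

Let $q\in\RR^n$ be the position of the remote robot and $r$ its commanded position, with $v=\dot q$ and $u=\dot r$. Inputs $u$ are piecewise continuous. After gravity compensation, the remote subsystem is
\begin{equation}\label{eq:sys}
M(q)\dot v+C(q,v)v+F_e=K(r-q)-Bv+d,
\end{equation}
where $d=H(s)u$. The inertia $M$ is $C^2$, and $M(q)$, $K$, $B$ are symmetric positive definite. As usual, $\dot M-2C$ is skew-symmetric and $C(q,v)v=\Gamma(v,v)$, where the symmetric bilinear map $\Gamma$ is $C^1$ in $q$. The feedforward $H$ is any stable proper rational matrix, with a Hurwitz realization. Put
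$$D=H(\infty),\qquad \kappa=\lambda_{\min}(K).$$
The constant-gain controller of~\cite{tran} is the case $K=K_s$, $B=B_{s1}+B_{s2}$, $H=B_{s2}$.

\begin{assumption}\label{as:env}
The contact force is $F_e=\nabla U(q)$, where $U\ge U(0)=0$, $\nabla U$ is Lipschitz, and $-\ell I\preceq\nabla^2U\preceq kI$ almost everywhere. The number $\ell\ge0$ is fixed.
\end{assumption}

If $\ell<\kappa$, each command $r$ has a unique equilibrium. If $\ell>\kappa$, the robot may snap from one equilibrium to another, as when it presses a button.

Fix a compact neighborhood $\mathcal P$ of $0$ and a speed $\bar v>0$. In line with~\cite[Assumption~1]{tran}, a motion on $[0,t]$ is \emph{admissible} if it starts from the zero state and keeps $q\in\mathcal P$ and $|v|\le\bar v$. The shortage $\alpha(U)$ is the least $\alpha\ge0$ such that
\begin{equation}\label{eq:def}
\int\big(F_e^\top u+\alpha|u|^2\big)\ge0
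\end{equation}
for all admissible motions, and is $\infty$ if there is none. A certificate based on a nonnegative storage function that vanishes at the zero state, such as~\cite[Theorem~1]{tran}, can only return a value $\alpha\ge\alpha(U)$.

Let $\alpha_{\rm all}$ be the supremum of $\alpha(U)$ under Assumption~\ref{as:env}. Let $\alpha_{\rm one}$ be the supremum restricted to potentials of the form $U_1(\nu^\top q)$, and $\alpha_{\rm lin}$ the one restricted to quadratic potentials. The next assumption is used only for upper bounds on $\alpha_{\rm one}$ and $\alpha_{\rm lin}$.

\begin{assumption}\label{as:slow}
We have $\bar v\le\bar v_0$. Here $\bar v_0>0$, chosen in the proof of Theorem~\ref{th:upper}, depends only on $M$, $B$, and $\mathcal P$. For constant $M$, $\bar v_0=\infty$.
\end{assumption}

\begin{table}[t]
\caption{Order of the shortage of \eqref{eq:sys} as $k\to\infty$, under Assumptions~\ref{as:env} and~\ref{as:slow} (Theorems~\ref{th:upper}--\ref{th:feed})}
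\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{$D=0$} & \multicolumn{2}{c}{$D\ne0$}\\
 & $\ell<\kappa$ & $\ell>\kappa$ & $\ell<\kappa$ & $\ell>\kappa$\\ \hline
$\alpha_{\rm lin}$ & $O(1)$ & $O(1)$ & $k^{1/2}$ & $k^{1/2}$\\
$\alpha_{\rm one}$ & $k^{1/4}$ & $k^{1/2}$ & $k^{1/2}$ & $k^{1/2}$\\
$\alpha_{\rm all}$ ($n\ge2$) & $k^{1/2}$ & $k$ & $k^{1/2}$ & $k$
\end{tabular}
\end{table}

\section{UPPER BOUNDS ON THE PASSIVITY SHORTAGE}

\subsection{Estimates for Forced Oscillators}

Consider the auxiliary system
\begin{equation}\label{eq:osc}
M\dot v+(\tfrac12\dot M+S)v+\nabla W(q)=f+d,\qquad v=\dot q.
\end{equation}
Here $M(t)=M(t)^\top\succeq cI$ and $S(t)+S(t)^\top\succeq cI$, the matrices $M,\dot M,S$ are bounded, $\nabla W$ is Lipschitz with $\nabla^2W\succeq cI$, $f$ is absolutely continuous, and $d$ is any locally square integrable signal. Define
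\begin{gather*}
z=(\nabla W)^{-1}(f),\quad y=q-z,\quad g=\nabla W(q)-f,\\
\Delta(q,f)=W(q)-W(z)-f^\top(q-z),\\
E=\tfrac12v^\top Mv+\Delta,\qquad P=-v^\top Sv+v^\top d.
\end{gather*}
Strong convexity gives $|y|^2\lesssim\Delta\le y^\top g$ and $|\dot z|\lesssim|\dot f|$. If also $\nabla^2W\preceq LI$, then $|g|^2\le2L\Delta$. Since $\nabla_f\Delta=-y$, we have
\begin{equation}\label{eq:Edot}
\dot E=P-y^\top\dot f,\qquad \tfrac{d}{dt}(Mv)=-g+O(|v|+|d|).
\end{equation}
The first lemma uses the classical cross-term construction~\cite{kod}.

\begin{lemma}[Uniform damping]\label{lem:damp}
If $E(0)=0$, then
\begin{gather*}
E(t)+\int E\lesssim\|\dot f\|^2+\|d\|^2,\\
E(t)\lesssim\sup_{[0,t]}\big(|\dot f|^2+|d|^2\big).
\end{gather*}
The constants do not depend on an upper bound for $\nabla^2W$.
\end{lemma}

\begin{proof}
By \eqref{eq:Edot} and Young's inequality,
$$\tfrac d{dt}(y^\top Mv)\le-\tfrac12\Delta+O(|v|^2+|\dot f|^2+|d|^2).$$
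For a small fixed $\epsilon>0$, the function $V=E+\epsilon y^\top Mv$ therefore satisfies $V\asymp E$ and $\dot V\le-cV+O(|\dot f|^2+|d|^2)$. Both claims follow by integration.
\end{proof}

Lemma~\ref{lem:damp} gives $\|g\|^2\lesssim L(\|\dot f\|^2+\|d\|^2)$. In one dimension, the coefficient of $\|\dot f\|^2$ is much smaller.

\begin{lemma}[Scalar force estimate]\label{lem:scalar}
If $q$ is scalar, $W''\le L$ with $L\ge1$, and $E(0)=0$, then
$$\|g\|^2\lesssim\sqrt L\,\|\dot f\|^2+L\|d\|^2.$$
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and set $e=E+\epsilon$. Let $q_-<q_+$ be the solutions of $\Delta(q_\pm,f)=e$. They enclose $q$ and $z$, and they are $C^1$ functions of $(e,f)$. Put
$$\delta=q_+-q_-,\quad m=\tfrac12(q_++q_-),\quad \omega=\sqrt e/\delta.$$
The bounds on $W''$ give $\delta\lesssim\sqrt e$ and $\omega\le\sqrt L$. With
$$Q=\|\dot f\|^2+\sqrt L\|d\|^2+\epsilon\sqrt L(1+t),$$
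Lemma~\ref{lem:damp} yields $e(t)+\int e\lesssim Q$.

\emph{Step 1: a weighted dissipation estimate.} Let $g_\pm=|W'(q_\pm)-f|$. Convexity gives $g_\pm\ge e/|q_\pm-z|$, so
$$\theta:=\frac e\delta\Big(\frac1{g_+}+\frac1{g_-}\Big)\in(0,1].$$
Differentiating $\Delta(q_\pm,f)=e$ and using \eqref{eq:Edot}, we find
\begin{equation}\label{eq:turn}
\pm g_\pm\dot q_\pm=P+(q_\pm-q)\dot f.
\end{equation}
Hence $e\dot\delta/\delta=\theta P+O(\delta|\dot f|)$, and
\begin{align*}
\tfrac d{dt}(\omega e)&=(\tfrac32-\theta)\,\omega P+O(\sqrt e\,|\dot f|)\\
&\le-c\,\omega v^2+O(\sqrt L\,d^2+e+\dot f^2).
\end{align*}
Since $\omega e\le\epsilon\sqrt L$ at time $0$, we obtain $\int\omega v^2\lesssim Q$.

\emph{Step 2: a virial estimate.} Let $R=|P|+\delta|\dot f|$, so that $R\lesssim e+d^2+\dot f^2$. By \eqref{eq:Edot} and \eqref{eq:turn}, $|\dot m|\lesssim\delta R/e$ and $|\dot\omega|\lesssim\omega R/e$. Also $\omega\delta|v|\lesssim e$. Thus $J=\omega Mv(q-m)$ satisfies $|J|\lesssim e$ and
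$$\dot J=-\omega(q-m)g+\omega Mv^2+O(e+d^2+\dot f^2).$$
With Step~1, this gives $\int\omega(q-m)g\lesssim Q$.

\emph{Step 3: convexity.} The midpoint $m$ is at most halfway from $z$ to the farther of $q_\pm$, so $\Delta(m,f)\le e/2$. Therefore
$$(q-m)g\ge\Delta(q,f)-\Delta(m,f)\ge\tfrac12e-\tfrac12Mv^2-\epsilon.$$
Moreover, $g(q_\pm-q)\le e$, which means that $\delta|g|/2\le e+(q-m)g$. Combining the two inequalities,
$$\tfrac12\delta|g|\le3(q-m)g+Mv^2+2\epsilon.$$
We multiply by $\omega$ and integrate to get $\int\sqrt e\,|g|\lesssim Q$. Since $g^2\le\sqrt{2Le}\,|g|$, we have $\|g\|^2\lesssim\sqrt L\,Q$. Let $\epsilon\to0$.
\end{proof}

\subsection{Application to the Remote Subsystem}

\begin{theorem}[Upper bounds]\label{th:upper}
For \eqref{eq:sys}, $\alpha_{\rm all}\lesssim k$, and $\alpha_{\rm all}\lesssim k^{1/2}$ if $\ell<\kappa$. In particular, $\alpha_{\rm lin}\lesssim k^{1/2}$. Under Assumption~\ref{as:slow}, we also have:
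\begin{enumerate}
\item $\alpha_{\rm one}\lesssim k^{1/2}$;
\item $\alpha_{\rm one}\lesssim k^{1/4}$ if $D=0$ and $\ell<\kappa$;
\item $\alpha_{\rm lin}\lesssim1$ if $D=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho=K(r-q)$ and $N=\|u\|+\|v\|$, and note that $\|d\|\lesssim\|u\|$. The energy $\mathcal H=\frac12v^\top Mv+\frac12\rho^\top K^{-1}\rho+U\ge0$ satisfies
\begin{equation}\label{eq:H}
\dot{\mathcal H}=-v^\top Bv+v^\top d+\rho^\top u.
\end{equation}
Expressing $F_e$ from \eqref{eq:sys}, we deduce
\begin{equation}\label{eq:work}
\int F_e^\top u\ge c_1\|v\|^2-c_2\|u\|\big(\|\dot v\|+N\big).
\end{equation}
System \eqref{eq:sys} has the form \eqref{eq:osc} with $S=B+C-\frac12\dot M$. If $\ell<\kappa$, Lemma~\ref{lem:damp} with $W=U+\frac12q^\top Kq$ and $f=Kr$ gives $N\lesssim\|u\|$. An estimate $\|\dot v\|\lesssim\chi N$ with $\chi\ge1$ then implies $\alpha(U)\lesssim\chi$. For arbitrary $\ell$, it implies $\alpha(U)\lesssim\chi^2$, by Young's inequality in \eqref{eq:work}.

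\emph{General environments.} Apply Lemma~\ref{lem:damp} with
\begin{equation}\label{eq:W}
W=U+\tfrac12q^\top(K+\ell I)q,\qquad f=Kr+\ell q.
\end{equation}
Then $\int E\lesssim N^2$, so $\|y\|\lesssim N$ and $\|g\|\lesssim\sqrt kN$. Hence $\|\dot v\|\lesssim\sqrt kN$, which proves the bounds on $\alpha_{\rm all}$.

\emph{One direction.} Let $U=U_1(x)$, where $x=\nu^\top q$ and $|\nu|=1$. Define
$$\mu=(\nu^\top M^{-1}\nu)^{-1},\quad h=\mu M^{-1}\nu,\quad \Pi=I-h\nu^\top,$$
and $w=\Pi v=v-h\dot x$. Then $\Pi M^{-1}\nu=0$, $\nu^\top h=1$, and $\nu^\top\dot h=0$. For the choice \eqref{eq:W}, $\rho=\nabla U(z)-(K+\ell I)y$, and $\nabla U(z)$ is parallel to $\nu$. Consequently,
$$|\dot h^\top\rho|\lesssim|y|,\qquad|\dot w|\lesssim|y|+|v|+|d|,$$
where the second bound follows by applying $\Pi M^{-1}$ to \eqref{eq:sys}. Multiplying \eqref{eq:sys} by $h^\top$ gives
$$\mu\ddot x+(\tfrac12\dot\mu+S_1)\dot x+U_1'(x)+(\ell+1)x=f_1+h^\top Du,$$
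in which
\begin{align*}
S_1&=h^\top Bh+h^\top\Gamma(h,v+w)-\tfrac12\dot\mu,\\
f_1&=(\ell+1)x+h^\top\big(\rho-Bw-\Gamma(w,w)+d-Du\big).
\end{align*}
The last two terms of $S_1$ are $O(\bar v)$ uniformly in $\nu$, and vanish for constant $M$. Choose $\bar v_0$ so that $S_1\ge\frac12\lambda_{\min}(B)$. Since $H-D$ is strictly proper and $\dot\rho=K(u-v)$, the bounds above give $\|\dot f_1\|\lesssim N$. Lemma~\ref{lem:scalar} now bounds $\ddot x$, and $\dot v=h\ddot x+\dot h\dot x+\dot w$ yields
$$\|\dot v\|\lesssim k^{1/4}N+k^{1/2}|D|\,\|u\|.$$
Inserting this in \eqref{eq:work} proves 1) and 2).

\emph{Linear springs.} Let $F_e=K_eq$ and $D=0$. Differentiate \eqref{eq:sys} and set $E_1=\frac12\dot v^\top M\dot v+\frac12v^\top(K+K_e)v$. Then $E_1(0)=0$ and
\begin{multline*}
\dot E_1=-\dot v^\top\big(B\dot v+\tfrac12\dot M\dot v+2\Gamma(v,\dot v)\big)\\
+\dot v^\top\big(Ku+\dot d-\dot\Gamma(v,v)\big).
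\end{multline*}
Decrease $\bar v_0$ if needed so that the first term is at most $-\frac12\lambda_{\min}(B)|\dot v|^2$. Integration gives $\|\dot v\|\lesssim N$, which proves 3).
\end{proof}

\begin{remark}\label{rem:lmi}
For constant $M$, $H=0$, and $K_e\succ0$, the function $\mathcal H+E_1$ is a positive definite quadratic form in $(v,q,r)$. Its derivative is
$$F_e^\top u-v^\top Bv-\dot v^\top B\dot v+u^\top\big(Bv+(M+K)\dot v\big).$$
In this case the LMI of~\cite{tran} is therefore feasible with an $\alpha$ that does not depend on $K_e$.
\end{remark}

\section{LOWER BOUNDS ON THE PASSIVITY SHORTAGE}

\subsection{Controllers and Test Environments}

We now allow more general controllers, of the form
\begin{equation}\label{eq:gen}
\begin{aligned}
M(q)\dot v+C(q,v)v+F_e&=\tau(q,v,\zeta,u,F_e),\\
\dot\zeta&=\phi(q,v,\zeta,u,F_e).
\end{aligned}
\end{equation}
The state $\zeta$ is finite-dimensional. The maps $\tau,\phi$ are $C^1$, vanish at $0$, and do not depend on $k$. Let $\tau_F,\phi_F$ be their derivatives in $F_e$ at $0$.

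\begin{assumption}\label{as:gen}
The apparent inertia $\hat M=(I-\tau_F)^{-1}M(0)$ exists and is symmetric positive definite. In the linearization of \eqref{eq:gen} at $0$ with $F_e=0$, the transfer matrix from $u$ to $q$ is not identically zero.
\end{assumption}

System \eqref{eq:sys} satisfies this assumption with $\hat M=M(0)$. After $\zeta$ is replaced by $\zeta+\phi_F\hat Mv$, the linearization reads
\begin{equation}\label{eq:lin}
\hat M\dot v+F_e=\tau_1(q,v,\zeta,u),\qquad\dot\zeta=\phi_1(q,v,\zeta,u),
\end{equation}
with linear maps $\tau_1,\phi_1$. Let $\alpha_0(U)$ be the shortage of \eqref{eq:lin} with $F_e=\nabla U(q)$ and no constraint on $(q,v)$. The scaled potential $U_\epsilon(q)=\epsilon^2U(q/\epsilon)$ lies in the same classes as $U$, and
\begin{equation}\label{eq:freeze}
\liminf_{\epsilon\to0}\alpha(U_\epsilon)\ge\alpha_0(U).
\end{equation}
Indeed, apply $\epsilon u$ to \eqref{eq:gen} with potential $U_\epsilon$. By Gronwall's inequality, the state divided by $\epsilon$ converges uniformly on $[0,t]$ to the solution of \eqref{eq:lin}. The motion is thus admissible for small $\epsilon$, and a violation of \eqref{eq:def} persists. It suffices to bound $\alpha_0$ from below.

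For fixed vectors $\nu\ne0$ and $\tn$, put $x=\nu^\top q$ and $\tx=\tn^\top q$. Our test environments are
\begin{equation}\label{eq:test}
U=\psi(x)+\tfrac k2(x-x_w)_+^2+\tfrac k2\tx^2,\qquad x_w\in[1,2].
\end{equation}
They consist of a fixed soft part $\psi$ with bounded Lipschitz derivative, a wall, and a guide. The guide is absent if $\tn=0$. Their stiffness is $O(k)$, which is enough since rescaling $k$ changes only constants. The function
$$\mathcal E=v^\top\hat Mv+k(x-x_w)_+^2+k\tx^2+|q|^2+|\zeta|^2$$
satisfies, along \eqref{eq:lin},
\begin{equation}\label{eq:gron}
\dot{\mathcal E}\lesssim1+\mathcal E+|u|^2,
\end{equation}
and the same holds when the wall is removed.

For independent $\nu,\tn$, let $\G=(\nu\ \ \tn)^\top\hat M^{-1}(\nu\ \ \tn)$. We call $(\nu,\tn)$ a \emph{ringing pair} if $\G$ has eigenvalues $\lambda_1<\lambda_2$ with
\begin{equation}\label{eq:ring}
\begin{aligned}
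\beta&:=(\G_{11}-\lambda_1)/(\lambda_2-\lambda_1)\in(0,\tfrac14],\\
j&:=\sqrt{\lambda_2/\lambda_1}\in[2m,2m+\tfrac14]
\end{aligned}
\end{equation}
for some integer $m\ge2$. An independent pair with $\G_{12}\ne0$ becomes ringing after $\tn$ is suitably lengthened. Indeed, as its length grows, $\beta$ stays positive and tends to $0$, while $j\to\infty$ continuously. Set
$$\chi_k=k^{1/4}\ \text{ if }\tn=0,\qquad\chi_k=k^{1/2}\ \text{ for a ringing pair}.$$

\begin{lemma}[Work extracted from an impact]\label{lem:impact}
Consider \eqref{eq:lin}, \eqref{eq:test} in either of these two cases. Suppose that at time $t_0$ we have $x=x_w$, $\dot x\gtrsim1$, and
\begin{equation}\label{eq:calm}
|q|+|v|+|\zeta|+k|\tx|+\sqrt k\,|\dot{\tx}|\lesssim1.
\end{equation}
For large $k$ and every $\eta\in(0,1]$, there is an input on an interval $I$ starting at $t_0$ such that
$$\int_I|u|^2\lesssim\eta^2,\qquad\int_IF_e^\top u\le-c\,\eta\chi_k.$$
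The constants do not depend on $\eta$.
\end{lemma}

\begin{proof}
Let $s=\sqrt k(t-t_0)$, $X=\sqrt k(x-x_w)$, and $Y=\sqrt k\tx$. With primes denoting $d/ds$, we have $X'=\dot x$ and $Y'=\dot{\tx}$.

\emph{No guide.} Apply $u=-\eta k^{1/4}\nu$ for $0\le s\le\pi/\sqrt a$, where $a=\nu^\top\hat M^{-1}\nu$. Then $\int_I|u|^2\lesssim\eta^2$, and the state stays bounded by \eqref{eq:gron}. Hence $X''=-aX_++O(k^{-1/4})$, so $X$ is within $O(k^{-1/4})$ of $\dot x(t_0)\sin(\sqrt a s)/\sqrt a$. The claim follows from
$$\int_IF_e^\top u=-\eta k^{1/4}|\nu|^2\Big(\int_0^{\pi/\sqrt a}X_+\,ds+O(k^{-1/2})\Big).$$

\emph{Ringing pair: the collision.} Changing the sign of $\tn$, assume $\G_{12}<0$. Define
$$\varrho=-\G_{12}/\G_{22},\quad Z=X+\varrho Y,\quad A=\sqrt{Y'^2+\G_{22}Y^2}.$$
First apply $u=0$. On bounded $s$-intervals, $(X,Y,X',Y')$ is within $O(k^{-1/2})$ of the solution of
$$(X'',Y'')^\top=-\G\,(X_+,Y)^\top$$
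with $X=Y=Y'=0$ and $X'=\dot x(t_0)$ at $s=0$. To study this solution, normalize amplitude and time so that $X'(0)=\lambda_1=1$. Then $\G_{22}=\beta+(1-\beta)j^2\le j^2$ and $\varrho\le\sqrt{\beta/(1-\beta)}$. Up to the first positive zero $s_1$ of $X$,
\begin{align*}
X&=(1-\beta)\sin s+\beta j^{-1}\sin js,\\
Y&=\sqrt{\beta(1-\beta)}\,(\sin s-j^{-1}\sin js).
\end{align*}
This $X$ is positive on $(0,\pi/j]$, and it has the sign of $\sin s$ whenever $|\sin s|>1/(3j)$. Thus $|\sin s_1|\le1/(3j)$ and $|s_1-\pi|<0.34/j$. By \eqref{eq:ring}, $\cos s_1<-0.99$ and $\cos js_1>0$. At $s_1$, therefore,
$$Y'<0,\qquad X'<-0.49,\qquad\varrho\sqrt{\G_{22}}\,|Y|\le\tfrac43\beta\le\tfrac13.$$
It follows that $A>0$ and
$$Z'+\varrho A\le X'+\varrho\sqrt{\G_{22}}\,|Y|<0.$$
Off the wall, $Z'$ and $A$ are constant, and $X'\le Z'+\varrho A$. So the limiting solution leaves the wall and does not return. At a fixed fast time after $s_1$, the true solution hence satisfies
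\begin{equation}\label{eq:out}
x<x_w,\qquad A\ge c,\qquad Z'+\varrho A\le-c.
\end{equation}

\emph{Ringing pair: the extraction.} From that time on, apply $u=-\eta Y\tn$. By \eqref{eq:gron}, $\mathcal E$ stays bounded for a unit of real time. Off the wall,
$$\ddot x=-\G_{12}k\tx+O(1),\qquad\ddot{\tx}=-\G_{22}k\tx+O(1).$$
Thus $Z'$ and $A$ vary at rate $O(1)$ in real time. Since $\dot x\le Z'+\varrho A$, the inequalities \eqref{eq:out} persist, with $c/2$ in place of $c$, on a real-time interval $I_1$ of fixed length. There $\tx\dot{\tx}=O(k^{-1/2})$ and
$$\tfrac d{dt}(\tx\dot{\tx})=A^2-2\G_{22}Y^2+O(k^{-1/2}),$$
so $\int_{I_1}Y^2dt\asymp1$. Since $F_e=\sqrt k\,Y\tn+O(1)$ on $I_1$, both claims follow.
\end{proof}

The following fact will locate the wall. Let $x$ be $C^1$ with $x(0)=0$, suppose that it reaches $2$, and let $t_\sigma$ be the first time at which $x=\sigma$. Changing variables with the running maximum of $x$ gives, for every continuous $\varphi$,
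\begin{equation}\label{eq:record}
\int_1^2\varphi(t_\sigma)^2d\sigma\le\sup_{\sigma\in[1,2]}\dot x(t_\sigma)\int_0^{t_2}\varphi^2dt.
\end{equation}
A wall at $x_w=\sigma$ does not alter the motion before $t_\sigma$.

\subsection{Convex Environments}

\begin{theorem}[Limits for general controllers]\label{th:convex}
Under Assumption~\ref{as:gen}, already for $\ell=0$, system \eqref{eq:gen} has $\alpha_{\rm one}\gtrsim k^{1/4}$. If $n\ge2$, it also has $\alpha_{\rm all}\gtrsim k^{1/2}$.
\end{theorem}

\begin{proof}
Take $\psi=0$. There is a smooth input on some interval $[0,t_*]$, vanishing near $0$, for which the torque $\tau_1$ computed with $q\equiv0$ is not identically zero. Otherwise $q\equiv0$ would solve the free system for all such inputs, contrary to Assumption~\ref{as:gen}. We first apply this input without the wall.

For the first claim, let $\tn=0$. The motion is then nonzero and independent of $k$. Choose $\nu$ so that $x$ takes a positive value.

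For the second claim, choose $\tn\ne0$ such that the above torque is not always parallel to $\tn$. The system is linear, so \eqref{eq:gron} also applies to its time derivative. This bounds $q,v,\zeta,\dot v$, and $\sqrt k\,\dot{\tx}$ uniformly in $k$, and \eqref{eq:lin} then bounds $k\tx$. Hence \eqref{eq:calm} holds on $[0,t_*]$. We pass to the rigid limit as in~\cite{rubin}. By the Arzel\`a--Ascoli theorem, the motions are precompact, and each limit solves \eqref{eq:lin} with $\tx\equiv0$ and $F_e$ parallel to $\tn$. Projection onto $\tn^\perp$ shows that this problem has a unique solution $q_\infty$. It is nonzero by the choice of $\tn$, and it does not depend on $|\tn|$. Choose $\nu$ such that $\nu^\top q_\infty$ takes a positive value and $\G_{12}\ne0$. The two vectors are independent, so we can lengthen $\tn$ to obtain a ringing pair.

In both cases, scale the input so that $x$ reaches $2$ for all large $k$. By \eqref{eq:record} with $\varphi=1$, some level $x_w\in[1,2]$ is first reached with $\dot x\ge1/(2t_*)$. Place the wall there. Before the impact, $F_e$ and $u$ are bounded. Continuing with the input of Lemma~\ref{lem:impact} for $\eta=1$, we get
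$$\int F_e^\top u\le c_1-c\chi_k,\qquad\|u\|^2\lesssim1.$$
Thus $\alpha_0(U)\gtrsim\chi_k$, and \eqref{eq:freeze} concludes the proof.
\end{proof}

\begin{remark}
Let $M,B,K$ be constant multiples of $I$, with $H=0$ and $\ell=0$. One copy of the scalar plant has $\alpha_{\rm all}\asymp k^{1/4}$, whereas two copies have $\alpha_{\rm all}\asymp k^{1/2}$. No argument that applies equally to both can give the scalar rate. This should be compared with~\cite{ks}, where the discrete-time O'Shea--Zames--Falb stability test is shown not to distinguish a plant from its copies, and with~\cite{kh}, where that test is shown to be conservative for scalar nonlinearities.
\end{remark}

\subsection{Snap-Through and Velocity Feedthrough}

A slowly loaded nonconvex system releases a finite amount of energy when it snaps, as in Prandtl's model of friction~\cite{prandtl}. An impact can then be produced with an input of very small norm, and this squares the lower bounds.

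\begin{theorem}[Snap-through]\label{th:snap}
For \eqref{eq:sys} with $\ell>\kappa$, we have $\alpha_{\rm one}\gtrsim k^{1/2}$. If $n\ge2$, we also have $\alpha_{\rm all}\gtrsim k$.
\end{theorem}

\begin{proof}
By \eqref{eq:freeze}, we may take $M$ constant and drop the constraints on $(q,v)$. Let $\nu$ be a unit eigenvector of $K$ for $\kappa$. Given $\tn$, let $a$ minimize $a^\top Ka$ subject to $\nu^\top a=1$ and $\tn^\top a=0$, and let $\kappa'$ be the minimum. Then $Ka=\kappa'\nu+\lambda\tn$ for some $\lambda\in\RR$, and $\kappa'=\kappa$ if $\tn\perp\nu$. For the first claim, take $\tn=0$. For the second, perturb a nonzero $\tn\perp\nu$ so that $\G_{12}\ne0$ and still $\kappa'<\ell$, and then lengthen it to obtain a ringing pair. Let
$$\psi'(x)=\ell(1-|x-1|)_+,\qquad\psi(0)=0.$$

Remove the wall and apply $r(t)=a\,p(t/k)$. Here $p$ is smooth and nondecreasing, vanishes near $0$, and equals a constant $\bar p$ on $[1,\infty)$. For large $k$ we have $|u|,|\dot u|\le1$. Moreover,
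$$\int|u|\lesssim1,\qquad\|u\|^2+\|\dot u\|^2\lesssim1/k.$$
Use Lemma~\ref{lem:damp} with $W=\frac12q^\top Kq+\frac k2\tx^2$, with $f=Kr$, and with disturbance $d-\nu\psi'(x)$. Here $z=r$, so $|q-r|+|v|\le c_0$, where $c_0$ does not depend on $\bar p$. Taking $\bar p=c_0+2$ ensures that $x$ reaches $2$. Integrating \eqref{eq:H} gives $\|v\|\lesssim1$.

The differentiated equation is
$$M\ddot v+B\dot v+(K+k\tn\tn^\top)v=Ku+\dot d-\nu\tfrac d{dt}\psi'(x).$$
Its right-hand side is $O(1)$ both pointwise and in $\mathcal L_2$. Lemma~\ref{lem:damp}, now with position $v$ and $f=0$, gives $\|\dot v\|\lesssim1$ and $|\dot v|+\sqrt k|\dot{\tx}|\lesssim1$. By \eqref{eq:sys}, $F_e$ and $k\tx$ are then bounded, so \eqref{eq:calm} holds at all times.

Next, multiply \eqref{eq:sys} by $a^\top$ to get
$$\varphi:=\psi'(x)+\kappa'(x-p)+\lambda\tx=a^\top(d-Bv-M\dot v).$$
Hence $\|\varphi\|\lesssim1$. For $\sigma\in[1,2]$,
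$$\varphi(t_\sigma)=2\ell-(\ell-\kappa')\sigma-\kappa'p(t_\sigma/k)+O(1/k).$$
Apart from the error term, this function of $\sigma$ decreases at rate at least $\ell-\kappa'$. Its squared integral over $[1,2]$ is therefore at least $(\ell-\kappa')^2/12-o(1)$. By \eqref{eq:record}, some level $x_w\in[1,2]$ is first reached with $\dot x\gtrsim1$. Place the wall there.

The work $\int F_e^\top u$ before the impact is at most a constant $c_1$, because $F_e$ and $\int|u|$ are bounded. Apply Lemma~\ref{lem:impact} with $\eta=2c_1/(c\chi_k)$. Over the whole experiment,
$$\int F_e^\top u\le-c_1,\qquad\|u\|^2\lesssim k^{-1}+\chi_k^{-2}\lesssim\chi_k^{-2}.$$
Thus $\alpha_0(U)\gtrsim\chi_k^2$.
\end{proof}

The remaining entries of Table~\ref{tab} come from an ordinary linear resonance.

\begin{theorem}[Velocity feedthrough]\label{th:feed}
If $D\ne0$ in \eqref{eq:sys}, then $\alpha_{\rm lin}\gtrsim k^{1/2}$ and $\alpha_{\rm one}\gtrsim k^{1/2}$.
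\end{theorem}

\begin{proof}
Again take $M$ constant. Choose unit vectors $w,\nu$ with $p=(\nu^\top w)(\nu^\top M^{-1}Dw)\ne0$, and let $U=\frac k2(\nu^\top q)^2$. With $G(s)=(Ms^2+Bs+K)^{-1}$, the transfer matrix $\mathcal Z$ from $u$ to $F_e$ satisfies
$$w^\top\mathcal Z(s)w=(\nu^\top w)\,\frac{\nu^\top G(s)(K/s+H(s))w}{1/k+\nu^\top G(s)\nu}.$$
Put $a_1=\nu^\top M^{-1}\nu$ and $a_2=\nu^\top M^{-1}BM^{-1}\nu$. At $s=i\omega$ with $\omega=\sqrt{a_1k}\pm1$, the denominator is $(\pm2a_1-ia_2)\omega^{-3}+O(\omega^{-4})$. Hence
$$w^\top\mathcal Z(i\omega)w=-\frac{p\,\omega}{\pm2a_1-ia_2}+O(1).$$
For one of the two signs, the real part is at most $-c\sqrt k$. Averaging \eqref{eq:def} for $u=w\cos\omega t$ gives $\alpha_0(U)\gtrsim\sqrt k$.
\end{proof}

\section{CONSEQUENCE FOR THE WAVE-BASED COMMUNICATION LAW}

The channel of~\cite{tran} has parameters $b>0$ and $\gamma_l,\gamma_r\le0$, and a delay $T>0$. With $\dot q_m$ the master velocity and $F_{md}$ the reflected force, its wave variables are
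\begin{align*}
u_m,\ v_m&=bF_{md}+\big(b\gamma_l\pm\tfrac1{4b}\big)\dot q_m,\\
v_s,\ u_s&=bF_e+\big(-b\gamma_r\pm\tfrac1{4b}\big)u,
\end{align*}
where $v_s(t)=u_m(t-T)$ and $v_m(t)=u_s(t-T)$. Starting from zero histories, call the master port \emph{passive} if $\int F_{md}^\top\dot q_m\ge0$ whenever the remote motion is admissible up to time $t-T$.

\begin{theorem}[Required dissipation]\label{th:channel}
If $-\gamma_r\ge\alpha(U)$, the master port is passive. For $\gamma_l=0$ the converse also holds, for every $b$ and $T$.
\end{theorem}

\begin{proof}
As in~\cite{tran}, $|u_m|^2-|v_m|^2=F_{md}^\top\dot q_m+\gamma_l|\dot q_m|^2$ and $|v_s|^2-|u_s|^2=F_e^\top u-\gamma_r|u|^2$. The delay relations give
\begin{multline*}
\int_0^t\big(F_{md}^\top\dot q_m+\gamma_l|\dot q_m|^2\big)\\
=\int_0^{t-T}\big(F_e^\top u-\gamma_r|u|^2\big)+\int_{t-2T}^t|u_m|^2,
\end{multline*}
which proves sufficiency. Now let $\gamma_l=0$ and $-\gamma_r<\alpha(U)$. Take an admissible motion of duration $t_*$ that violates \eqref{eq:def} with $\alpha=-\gamma_r$, and shift it to $[T,T+t_*]$. It determines $v_s$ and $u_s$ there. Set $u_m(t)=v_s(t+T)$ on $[0,t_*]$ and $u_m=0$ afterwards. The master velocity $\dot q_m=2b(u_m-v_m)$ reproduces the motion, and the right-hand side above is negative at $t=t_*+2T$.
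\end{proof}

For $\gamma_l=0$ and the matched choice $\gamma_r=-1/(4b^2)$, free motion gives $F_{md}=-\gamma_r\dot q_m$. Table~\ref{tab} is thus also the order of the least drag with which this channel is passive over each class of environments.

\begin{remark}
These are limits on passivity and on stability proofs that rely on it. We do not claim that a smaller excess destabilizes the particular spring model of the operator used in~\cite{tran}. The motions obtained through \eqref{eq:freeze} may have amplitudes that shrink as $k$ grows. Controllers whose gains grow with $k$, and channels that filter the transmitted force, are not covered.
\end{remark}

\section{ILLUSTRATION ON A TWO-LINK ARM}

The arm simulated in~\cite{tran} has
$$M(0)=\begin{pmatrix}25/4&3\\3&2\end{pmatrix},\quad M(0)^{-1}=\frac1{14}\begin{pmatrix}8&-12\\-12&25\end{pmatrix}.$$
Its environment is $F_e=k\min(q,0)$, taken componentwise, while its channel is designed for $F_e=kq$. We compare the potentials
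$$U_{\rm s}=\tfrac k2|q|^2,\quad U_{\rm w}=\tfrac k2\min(q_1,0)^2,\quad U_{\rm c}=\tfrac k2|\min(q,0)|^2$$
of the spring, of one wall, and of the corner formed by both walls. The corner has no guide, but one wall acts as a guide once the robot is pressed into it. The next lemma shows that a preload applied and removed slowly costs nothing in \eqref{eq:def}.

\begin{lemma}[Preloading]\label{lem:pre}
Let $U$ be convex and satisfy Assumption~\ref{as:env}, let $q^*\in\RR^n$, and put $U^*(q)=U(q^*+q)-U(q^*)-\nabla U(q^*)^\top q$. For the controller in \eqref{eq:sys}, $\alpha_0(U)\ge\alpha_0(U^*)$.
\end{lemma}

\begin{proof}
In this proof $k$ is fixed. Let $\Sigma(r)\ge0$ be the minimum over $q$ of $U(q)+\frac12(q-r)^\top K(q-r)$, attained at $z(r)$. Then $\Sigma(0)=0$ and $\nabla\Sigma(r)=\nabla U(z(r))$. With $\tilde F=F_e-\nabla U(z(r))$,
\begin{equation}\label{eq:split}
\int F_e^\top u=\int\tilde F^\top u+\Sigma(r(t)).
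\end{equation}
Fix an input $u_*$ on $[0,t_*]$. Move $r$ at constant speed from $0$ to $q^*+K^{-1}\nabla U(q^*)$ in time $\Lambda$, apply $u_*$, and return $r$ to $0$ at constant speed in time $\Lambda$. By \eqref{eq:split}, the integral of $\tilde F^\top u+\alpha_0(U)|u|^2$ over this cycle is nonnegative.

Lemma~\ref{lem:damp} bounds $\|\tilde F\|\le k\|q-z\|$ independently of $\Lambda$. The two ramps have $\int|u|^2=O(1/\Lambda)$, so their contribution vanishes as $\Lambda\to\infty$. By the same lemma and the stability of $H$, the state at the end of the first ramp tends to the equilibrium at $q^*$. Hence the integral is nonnegative for the response to $u_*$ from that equilibrium. In deviation variables, this is the zero-state response for $U^*$, with the same $\tilde F$. Identity \eqref{eq:split} for $U^*$ now gives \eqref{eq:def} with $\alpha=\alpha_0(U)$.
\end{proof}

\begin{theorem}[Spring, wall, and corner]\label{th:arm}
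For this arm and every controller of the form \eqref{eq:sys}, $\alpha(U_{\rm c})\asymp k^{1/2}$. If $D=0$ and Assumption~\ref{as:slow} holds, then also $\alpha(U_{\rm w})\asymp k^{1/4}$ and $\alpha(U_{\rm s})\lesssim1$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:upper} gives the upper bounds. For the corner, take $\nu=(-1,0)^\top$ and $\tn=(0,1)^\top$. The eigenvalues of $14\G$ are $(33\pm\sqrt{865})/2$. Hence
$$\beta=\tfrac12\big(1-17/\sqrt{865}\big)\in(0.21,0.22),\qquad j\in(4.1,4.2),$$
and the pair is ringing without any lengthening. The torque $Kr+d$ can be given a nonzero first component, so $\nu^\top q_\infty$ takes a positive value for a suitable input. The proof of Theorem~\ref{th:convex} then supplies a bounded motion showing that \eqref{eq:test}, with $\psi=0$, has shortage $\gtrsim\sqrt k$.

Let $q^*=(x_w,-R)$, where $R>0$ exceeds $q_2$ along this motion. On $\{q_2\le R\}$, the potential $U_{\rm c}^*$ coincides with \eqref{eq:test}. Lemma~\ref{lem:pre} gives $\alpha_0(U_{\rm c})\gtrsim\sqrt k$. The same argument with $\tn=0$ and $q^*=(x_w,0)$ gives $\alpha_0(U_{\rm w})\gtrsim k^{1/4}$. Both potentials satisfy $U_\epsilon=U$, so \eqref{eq:freeze} transfers these bounds to the nonlinear arm.
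\end{proof}

The simulation in~\cite{tran} uses $B_{s2}=20I$. For that choice, the spring and the corner both have order $k^{1/2}$ at most, and Theorem~\ref{th:arm} does not question the value reported there for $k=100$. The theorem does rule out the natural improvement. Setting $B_{s2}=0$ makes the shortage of the spring model bounded in $k$ at low speeds, but the shortage against the simulated walls still grows like $k^{1/2}$.

\section{CONCLUSION}

For a fixed PD controller without velocity feedthrough, and under Assumptions~\ref{as:env} and~\ref{as:slow}, linear springs have a bounded passivity shortage, while nonlinear contact gives the sharp stiffness exponents $1/4$, $1/2$, and $1$. One impact accounts for $1/4$. Vibration of a second contact doubles the exponent, and snap-through doubles it again. No fixed controller satisfying Assumption~\ref{as:gen} improves the two convex exponents. The borderline case $\ell=\kappa$, the leading constants, and the necessity of the speed limit remain open.

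\end{document}
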